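# MYOPIC OPTIMALITY IN A POISSONIAN $N$-ARMED BANDIT WITH UNIFORM SWITCHING AND WEAK INFERIOR ARMS

Claude

*Autonomous unpublished manuscript*

We study a Poissonian bandit with $N\ge2$ arms. One arm has intensity $\lambda$, the others have intensity $\mu<\lambda$, and the superior arm moves, unobserved, to each other position at rate $a>0$. We prove that the myopic policy is the unique optimal policy for the $\beta$-discounted reward, for every prior, whenever $\mu\le(10N)^{-6}(\lambda+Na+\beta)$. For $\mu=0$ we compute the value function and show that this policy stochastically maximizes the whole reward process. For $\mu=0$ and any Markov switching with unequal rates, myopic play is not optimal at some prior once $\beta$ is large.

**Key words:** Many-Armed Bandit, Continuous Time, Switching Arms, Myopic Policy.

**AMS subject classifications:** 49L20, 60J99, 93E20.

## 1. Introduction

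This paper concerns a many-armed, continuous-time form of the bandit problem of Feldman [8]. It is specified by the $N\times N$ matrix

$$\Lambda=(\lambda_{ij}),\qquad \lambda_{ii}=\lambda,\quad \lambda_{ij}=\mu\ \ (i\ne j),\qquad 0\le\mu<\lambda .$$

Row $i$ is the hypothesis that arm $i$ is the superior one. The true hypothesis $\theta_t$ is an unobserved Markov chain with a known initial law $x$. It jumps to each other state at rate $a>0$. A controller divides a unit of effort into shares $u_1(t),\dots,u_N(t)$, and particles are then observed at arm $j$ with intensity $u_j(t)\lambda_{\theta_tj}$. If $T_1<T_2<\dots$ are the observation times, the aim is to maximize $E\sum_m e^{-\beta T_m}$, where $\beta>0$.

Call an arm a *leader* if its posterior probability of being superior is maximal. The myopic policy $\varphi$ is

$$u_i=\begin{cases}1/k,&\text{if $i$ is one of exactly $k$ leaders},\\ 0,&\text{otherwise}.\end{cases}\tag{1}$$

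Without switching and in discrete time, myopic play was proved optimal by Feldman [8] for two arms and by Rodman [12] for many arms. Chen, Lin and Zhang [2] proved its stochastic optimality for two arms. The Poissonian theory is developed in Presman and Sonin [11] and Presman [10].

The published results on this model with switching that we know of all concern $N=2$. For $\mu=0$, Donchev and Yushkevich [7] proved average optimality of $\varphi$, and Donchev [6] solved the discounted Bellman equation explicitly. Donchev [5] proved discounted optimality when $\mu/a$ is sufficiently small.

We extend the main theorem of [6] to every number of arms. We also admit inferior arms that create reward, provided that

$$\mu\le(10N)^{-6}(\lambda+Na+\beta).\tag{2}$$

This covers $\mu=0$, and it covers small $\mu/a$, the regime of [5]. It also covers small $\mu/\lambda$, however slow the switching and the discounting. The constant in (2) is not optimized, and we do not decide whether $\varphi$ remains optimal when (2) fails. For $\mu=0$ we prove in addition that $\varphi$ is stochastically optimal and that equality of the switching rates cannot be dropped.

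The proof in [6] solves a scalar differential equation and adds the generators of the two arms. For $N\ge3$ the Bellman equation is multidimensional, and for $\mu>0$ an observation no longer reveals $\theta_t$. We therefore look for a class of functions which value iteration preserves and for which the myopic choice is always best. The key property is a bound on the Hessian by that of the entropy.

Three tools are standard: the reduction to deterministic problems between jumps (Davis [3]), differentiation of switching functions along a trajectory, and contraction of the $\chi^2$ form under Markov evolution. For $\mu=0$, waiting for one particle is a search for a moving target. See Dobbie [4] for two cells and Kan [9] for special chains in discrete time. The proof of Theorem 3.2(a) uses the convexity criterion of Brown [1].

Section 2 gives the optimality conditions. Section 3 evaluates $\varphi$ and states the theorems, and Section 4 proves them.

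## 2. The Posterior Process and Conditions for Optimality

Put

$$\delta=\lambda-\mu,\quad A=Na,\quad \gamma=A+\beta,\quad \nu=\beta+\mu,\quad \eta=\nu+\delta/N .$$

Let $e_i$ be the unit vectors and $\mathbf 1=\sum e_i$. For $p\in\mathbb R^N_+$ write

$$|p|=\sum p_i,\qquad Bp=a|p|\mathbf 1-Ap,\qquad K_ip=\mu p+\delta p_ie_i .$$

Functions on the probability simplex are extended to $\mathbb R^N_+$ by homogeneity of degree one.

A *control* is a measurable function $u$ from $[0,\infty)$ to the simplex. A *policy* chooses a control at time $0$ and after each observation, measurably in the history, and follows it until the next observation. For a control $u$, the functions

$$p_i(t)=E\Big[\exp\Big(-\delta\int_0^tu_{\theta_s}(s)\,ds\Big);\ \theta_t=i\Big]$$

solve

$$\dot p=Bp-\delta\sum_iu_ip_ie_i,\qquad p(0)=x.\tag{3}$$

Conditioning on the path of $\theta$ gives the following.

(*i*) With probability $e^{-\mu t}|p(t)|$ nothing is observed up to time $t$. The posterior is then proportional to $p(t)$.

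(*ii*) With probability $e^{-\mu t}u_i(t)|K_ip(t)|\,dt$ the first particle appears in $dt$ at arm $i$. The posterior is then proportional to $K_ip(t)$.

Suppose that a control uses only leaders. A positive difference $p_i-p_j$ then cannot increase, so ties never break and tied leaders receive equal shares. Thus the control is (1) almost everywhere.

If $x_1\ge\dots\ge x_N$, this control uses arms $1,\dots,k$ during $[t_{k-1},t_k)$. Here $t_0=0$, $t_N=\infty$, and

$$\frac\delta k\int_{t_{k-1}}^{t_k}e^{At}p_1(t)\,dt=x_k-x_{k+1},\qquad 1\le k<N.\tag{4}$$

These times are finite because $e^{At}p_{k+1}(t)$ increases while arm $k+1$ is idle.

Let $V_n^\pi(x)=E_x^\pi\sum_{m\le n}e^{-\beta T_m}$. As $n\to\infty$, this increases to the reward $V^\pi(x)\le\lambda/\beta$. Write $V_n=V_n^\varphi$ and $V=V^\varphi$, and set

$$g_n=\beta(1+V_n(e_1)),\qquad D_n(p)=V_n(e_1)|p|-V_n(p),$$

$$J_n(x,u)=\int_0^\infty e^{-\nu t}\Big[g_n|p|+\sum_iu_iD_n(K_ip)\Big]dt.\tag{5}$$

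**Proposition 2.1:** *Suppose that $V_n^\pi\le V_n$ for all $\pi$. If a policy $\pi$ starts with the control $u$, then*

$$V_{n+1}^\pi(x)\le g_n/\beta-J_n(x,u),$$

*with equality for $\pi=\varphi$. Hence, if the myopic control minimizes $J_n(x,\cdot)$ for every $x$, then $V_{n+1}^\pi\le V_{n+1}$ for all $\pi$.*

**Proof:** By (*ii*),

$$V_{n+1}^\pi(x)\le\int_0^\infty e^{-\nu t}\sum_iu_i\big[|K_ip|+V_n(K_ip)\big]dt,$$

with equality for $\varphi$. The bracket equals $(g_n/\beta)|K_ip|-D_n(K_ip)$. Now use $\sum u_i|K_ip|=\mu|p|-d|p|/dt$ and integrate by parts. ∎

## 3. Computation of the Reward of the Myopic Policy

Let

$$W=\{p_1\ge\dots\ge p_N>0\},\qquad W_k=\{p\in W:p_1=\dots=p_k\},$$

$$L_kp=Bp-\frac\delta k\sum_{i\le k}p_ie_i .$$

Call a symmetric homogeneous function *regular* if it is $C^1$ with bounded gradient in the open orthant, and its restriction to $W$ is smooth up to the walls $p_i=p_{i+1}$. Second derivatives on $W$ are those of the restriction. A regular function extends continuously to $\mathbb R^N_+$.

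Let $D$ be regular, with $D=0$ if $\mu=0$. Put $G_i=D\circ K_i$ and consider the normalized form of (5),

$$J(x,u)=\int_0^\infty e^{-\nu t}\Big[\eta|p|+\sum_iu_iG_i(p)\Big]dt.\tag{6}$$

Let $F(x)$ be its value under the myopic control, and write

$$\psi=\nabla F,\qquad \bar\psi=\frac1N\sum_i\psi_i,\qquad h_i=\delta p_i\psi_i-G_i.\tag{7}$$

**Lemma 3.1:** *The function $F$ is regular. Along a myopic trajectory in the open orthant,*

$$-\dot\psi_i=\eta+A\bar\psi-(\gamma+\mu+\delta u_i)\psi_i+\sum_lu_l\,\partial_iG_l .\tag{8}$$

*Moreover,*

$$\nu F=\eta|p|+G_1+\psi\cdot L_kp\qquad\text{on }W_k.\tag{9}$$

**Proof:** By (4) and the implicit function theorem, the times $t_k$ are smooth on $W$. The trajectory stays in $W$, and the integrand in (6) equals $\eta|p|+G_1$, which is smooth there. So $F$ is smooth on $W$.

For the moment, let $\psi(t)$ denote the bounded solution of (8). If $y$ solves (3) with the same control and any initial value, differentiating $e^{-\nu t}\psi\cdot y$ gives

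$$\psi(0)\cdot y(0)=\int_0^\infty e^{-\nu t}\Big(\eta\mathbf 1+\sum_lu_l\nabla G_l(p)\Big)\cdot y\,dt.\tag{10}$$

At an interior point of $W$, regard the cost as a function of the initial point and of $t_1,\dots,t_{N-1}$. By (10), its gradient in the initial point is $\psi(0)$. Its derivative in $t_k$ is

$$e^{-\nu t_k}\Big(\frac1{k+1}\sum_{i\le k+1}h_i-\frac1k\sum_{i\le k}h_i\Big)\Big|_{t=t_k}.$$

This vanishes, since by symmetry tied arms have equal $\psi_i$ and equal $G_i$. Hence $\nabla F=\psi(0)$, and by continuity this holds on all of $W$.

In particular, $\partial_iF=\partial_jF$ where $p_i=p_j$, so $F$ is $C^1$ across the walls. Its gradient is bounded by (10). Differentiating $F$ along the trajectory gives (9). ∎

Now let $\mu=0$. Every observation sends the posterior to a vertex, so

$$V(x)=\frac{I(x)}{1-I(e_1)},\qquad I(x)=E_x^\varphi e^{-\beta T_1}=\lambda\int_0^\infty e^{-\beta t}p_1\,dt,\tag{11}$$

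where the coordinates of $x$ are in decreasing order. On $[t_{k-1},t_k)$ the pair $y=p_1$, $S=|p|$ solves the system with constant coefficients

$$\dot y=aS-(A+\lambda/k)y,\qquad \dot S=-\lambda y .$$

Put $R_k=\beta(\gamma+\lambda/k)+a\lambda$ and $s(t)=e^{-\beta t}(\beta y+aS)$. Then $\dot s=-R_ke^{-\beta t}y$, and therefore

$$I(x)=\lambda\sum_{k=1}^N\frac{s(t_{k-1})-s(t_k)}{R_k},\qquad s(\infty)=0.\tag{12}$$

The times $t_k$ can be eliminated when $x_1=z\ge1/N$ and $x_2=\dots=x_N$. Up to permutation, $\varphi$ visits only such states after the first observation.

For these states $t_1=\dots=t_{N-1}$. Before $t_1$ the ratio $y/S$ solves $\dot z=\lambda z^2-(\lambda+A)z+a$. Let $z_-<1/N$ and $z_+>1$ be the roots of this polynomial, and let $c=(z_-+\beta/\lambda)/(z_+-z_-)$. Integrating $\beta+\lambda z$ along the trajectory gives

$$X(z):=e^{-\beta t_1}S(t_1)=\Big(\frac{z_+-z}{z_+-1/N}\Big)^{c+1}\Big(\frac{z-z_-}{1/N-z_-}\Big)^{-c}.$$

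Since $s(t_1)=\gamma X(z)/N$ and $R_N=\gamma(\beta+\lambda/N)$, formulas (11) and (12) reduce to

$$V(x)=\frac\lambda\beta\cdot\frac{a+\beta z+\beta bX(z)}{\gamma-\lambda bX(1)},\qquad b=\frac{\lambda(N-1)}{N(N\beta+\lambda)}.\tag{13}$$

For $N=2$ this is formula (40) of [6].

We can now state the results. Let $Z_t$ be the number of particles observed up to time $t$.

**Theorem 3.1:** *Let $N\ge2$, $a>0$, $\beta>0$ and $0\le\mu<\lambda$.*

(a) *If (2) holds, then $\varphi$ is optimal for every prior. Every optimal policy coincides with $\varphi$ almost surely, for almost all $t$.*

(b) *If $\mu=0$, the value function is given by (11), (12) and (4). It equals (13) when $x_1\ge x_2=\dots=x_N$.*

(c) *If $\mu\le(10N)^{-6}(\lambda+Na)$, then $E_x^\pi Z_T\le E_x^\varphi Z_T+2\delta/a$ for all $\pi$, $x$ and $T$. In particular, $\varphi$ is average optimal.*

**Theorem 3.2:** *Let $N\ge2$ and $\mu=0$.*

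(a) *For every prior and every policy $\pi$, the processes can be coupled so that $Z^\pi_t\le Z^\varphi_t$ for all $t$, almost surely.*

(b) *Replace $\theta$ by a Markov chain whose generator $Q$ has off-diagonal entries that are not all equal. Then there is a prior at which, for all sufficiently large $\beta$, no policy that uses only leaders is optimal.*

## 4. Proofs of the Main Results

### 4.1. An invariant class

Put

$$m(p)=|p|-p_1,\qquad H(p)=\sum_i p_i\ln\frac{|p|}{p_i},\qquad \rho=\min\Big\{\frac{2\delta m}\gamma,\ 3H\Big\},$$

$$\chi_p(v)=\min_{c\in\mathbb R}\sum_i\frac{(v_i-cp_i)^2}{p_i}=-H''(p)[v,v].$$

Taking $c=v_1/p_1$ shows that

$$\chi_p(v)\le4C^2m(p)\qquad\text{if }|v_i|\le Cp_i\text{ for all }i.\tag{14}$$

Let $\mathcal D$ be the class of regular concave functions $D$ that vanish at the vertices and satisfy the following conditions on $W$:

- **(D1)** $|\partial_iD-\partial_jD|\le2\delta/\gamma$.
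- **(D2)** $-D''[v,v]\le3\chi_p(v)$.
- **(D3)** $-D''[v,v]\le9(\lambda/\gamma)\chi_p(v)$ if $p_2/p_1\le(\lambda+\mu)/(2\lambda)$.
- **(D4)** If $\sum v_i=0$ and $|v_i|\le p_i$ for all $i$, then
$$a|p|\,\big|D''[\mathbf 1,v]\big|\le(\gamma+\mu)\rho(p)+\rho(K_1p)+14\delta m(p).$$

The class contains $0$ and is closed under multiplication by numbers in $[0,1]$. Every $D\in\mathcal D$ satisfies

$$\partial_iD\ge0,\qquad \sum_ip_i\partial_iD=D\le\rho,\qquad \partial_iD\le\partial_jD\ \text{ if }p_i\ge p_j.\tag{15}$$

Indeed, concavity and homogeneity give $\partial_iD\ge D(e_i)=0$, and concavity and symmetry give the last inequality. By (D2), $3H-D$ is concave. It vanishes at the vertices, so $D\le3H$. Integrating (D1) from $|p|e_1$ to $p$ gives $D\le2\delta m/\gamma$.

We also use two facts without comment. By homogeneity, $D''[p,\cdot]=0$. By concavity, the form $-D''$ obeys the Cauchy–Schwarz inequality.

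Assume (2), and put $\varepsilon=1/(1000N^4)$. Then

$$\rho(K_1q)\le\varepsilon\delta,\qquad \rho(K_1^2q)\le2\mu\varepsilon\delta\qquad\text{for }|q|=1.\tag{16}$$

This is trivial for $\mu=0$. In general, $m(K_1^jq)\le\mu^j$ and $|K_1^jq|\le\lambda^j$. If $\gamma\ge\lambda$, then $2\mu/\gamma\le\varepsilon$, which gives (16).

If $\gamma<\lambda$ and $\mu>0$, then $r=\lambda/\mu\ge(10N)^6/2$. From $H\le m(1+\ln(N|p|/m))$ we get $H(K_1^jq)\le j\mu^j(1+\ln Nr)$. Since $(1+\ln Nr)/r$ decreases in $r$, we have $3\mu(1+\ln Nr)\le60N\lambda(10N)^{-6}\le\varepsilon\delta$. This proves (16).

In the next four lemmas, (2) holds, $D\in\mathcal D$ (with $D=0$ if $\mu=0$), and $F$, $\psi$, $h_i$ are as in Section 3.

**Lemma 4.1:** *On $W$,*

$$\eta+A\bar\psi\ge\frac{\gamma+\lambda}N,\qquad \frac1N\le\psi_1\le2,\qquad 0\le\psi_j-\psi_1\le\frac{2\delta}\gamma .$$

**Proof:** Take $y(0)=\mathbf 1/N$ in (10). The uniform law is stationary for $\theta$, so Jensen's inequality gives $|y(t)|\ge e^{-\delta t/N}$. As $\nabla G_l\ge0$, we obtain $\bar\psi\ge1$. The first inequality follows because $\eta+A=\gamma+\mu+\delta/N$. Then (8) gives $\psi_i\ge1/N$.

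The difference $\Delta=\psi_j-\psi_1$ vanishes once $j$ is a leader. Before that, let there be $k$ leaders and put $P=K_1p$. By (8) and symmetry,

$$(\gamma+\mu)\Delta-\dot\Delta=\frac\delta k\big(\psi_1-\partial_1D(P)\big)+\frac\mu k\sum_{l\le k}\big(\partial_jD(P)-\partial_lD(P)\big).\tag{17}$$

By (15) and (16), $\partial_1D(P)\le D(P)/P_1\le N\varepsilon\le1/N$. So the right side of (17) is nonnegative, and $\Delta\ge0$.

Euler's identity now gives $\psi_1\le F/|p|$. Along the trajectory $|p(t)|\le e^{-\delta t/N}|p(0)|$, and $G_1\le\varepsilon\delta|p|\le\eta|p|$. Hence $F\le2|p|$ and $\psi_1\le2$.

The right side of (17) is therefore at most $2\delta+2\mu\delta/\gamma=(\gamma+\mu)2\delta/\gamma$. This gives $\Delta\le2\delta/\gamma$. ∎

**Lemma 4.2:** *If $\mu>0$, then $F$ satisfies* (D2) *and* (D3).

**Proof:** We prove

$$-F''[v,v]\le3\sum_i v_i^2/p_i\qquad\text{on }W_k\tag{18}$$

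for $k=N,N-1,\dots,1$. Replacing $v$ by $v-cp$ then gives (D2).

*Directions normal to $W_k$, $k\ge2$.* On the wall $p_i=p_{i+1}$ we have $\psi_i=\psi_{i+1}$. Differentiating along the wall shows that $e_i-e_{i+1}$ is an eigenvector of $F''$ there. Consecutive vectors of this form are not orthogonal, so they have the same eigenvalue. Thus, at a point of $W_k$, $F''$ acts as a scalar $-\omega$ on the span of $e_1-e_2,\dots,e_{k-1}-e_k$.

Differentiate equation (9) for $W_1$ in the direction $e_1-e_2$ at such a point. With $P=K_1p$, this gives

$$\delta p_1\omega=\delta\psi_1-\lambda\,\partial_1D(P)+\mu\,\partial_2D(P).$$

Here $\mu\,\partial_2D(P)\le D(P)/p_2\le N\varepsilon\delta$, so $p_1\omega\le3$. This is (18) for normal $v$. Normal and tangent vectors are orthogonal for both forms in (18), so only tangent $v$ remain.

*Directions tangent to $W_k$.* For $k=N$ these are multiples of $p$, and there is nothing to prove. For $k<N$, let $p$ and $v$ evolve by $\dot p=L_kp$ and $\dot v=L_kv$ until the time $\tau$ at which $p$ reaches $W_{k+1}$. Differentiating (9) twice along $W_k$ and integrating in time gives

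$$F''[v,v]\big|_{0}=\int_0^\tau e^{-\nu t}D''(K_1p)[K_1v,K_1v]\,dt+e^{-\nu\tau}F''[v,v]\big|_{\tau}.\tag{19}$$

Put $\xi_i=v_i/p_i$ and $\mathcal E=\sum v_i^2/p_i$. Direct computation gives

$$\dot{\mathcal E}=-\delta\frac{v_1^2}{p_1}-a\sum_{i,l}p_i(\xi_i-\xi_l)^2,\qquad \chi_{K_1p}(K_1v)\le\mu\mathcal E+\delta\frac{v_1^2}{p_1}.\tag{20}$$

Hence $e^{-\nu t}\chi_{K_1p}(K_1v)\le-\frac d{dt}(e^{-\nu t}\mathcal E)$. Now (19), (D2) for $D$, and the induction hypothesis yield (18).

*Proof of* (D3). Take $k=1$. The double sum in (20) is at least $N\chi_p(v)$. Applying (20) to $v-cp$, with the $c$ that is minimizing at the given instant, we get $\frac d{dt}\chi_p(v)\le-A\chi_p(v)$. Also $\chi_{K_1p}(K_1v)\le\lambda\chi_p(v)$. So (19) gives

$$-F''[v,v]\le3(\lambda/\gamma+e^{-\gamma\tau})\chi_p(v).$$

The coordinate $p_1(t)$ is nonincreasing, so (4) gives $p_1-p_2\le\delta p_1e^{\gamma\tau}/\gamma$. The hypothesis of (D3) says that $p_1-p_2\ge\delta p_1/(2\lambda)$. Therefore $e^{-\gamma\tau}\le2\lambda/\gamma$, which proves (D3). ∎

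**Lemma 4.3:** *If $p\in W$ and $p_j<p_1$, then $h_1-h_j\ge\ell_j(p)>0$, where $\ell_j$ does not depend on $D$.*

**Proof:** Along the myopic trajectory, (3) and (8) give

$$\begin{aligned}\nu h_i-\dot h_i={}&\delta p_i(\eta+A\bar\psi)-\delta a|p|\psi_i-(\gamma+\mu)G_i+a|p|\nabla G_i\cdot\mathbf 1\\&+\delta\sum_lu_l(p_i\partial_iG_l-p_l\partial_lG_i).\end{aligned}$$

By symmetry, the last sum is zero for $i=1$. For $i=j$ and $t<t_{j-1}$ it equals $p_j\partial_jG_1-p_1\partial_1G_j$. Since $h_1=h_j$ at $t_{j-1}$,

$$h_1-h_j=\int_0^{t_{j-1}}e^{-\nu t}\Phi(p(t))\,dt,\tag{21}$$

where

$$\Phi=\delta(\eta+A\bar\psi)(p_1-p_j)+\delta a|p|(\psi_j-\psi_1)-\big[Y(p)-Y(\sigma p)\big],$$

$$Y=(\gamma+\mu)G_1+\delta p_j\partial_jG_1-a|p|\nabla G_1\cdot\mathbf 1,$$

and $\sigma$ exchanges coordinates $1$ and $j$. The lemma follows from (21) whenever

$$\Phi\ge\delta(\gamma+\lambda)(p_1-p_j)/(2N)\tag{22}$$

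holds along the trajectory. If $\mu=0$, then $Y=0$, and (22) follows from Lemma 4.1. So let $\mu>0$, normalize $|p|=1$, and put $z=p_1/p_j$.

*Case 1: $z\ge\min\{36N^2,(\lambda+\mu)/(2\mu)\}$.* Here we estimate $h_1-h_j$ directly. We claim that

$$\psi_j-\psi_1\le(z-1)/(2N).$$

By Lemma 4.2, $3H-F$ is concave and symmetric. Hence $\psi_j-\psi_1\le3\ln z\le3(z-1)/\sqrt z$, which proves the claim if $z\ge36N^2$.

Otherwise $z-1\ge\delta/(2\mu)$ and $\lambda\le72N^2\mu$. Then (2) forces $\mu\le\gamma/(8N)$, and the claim follows from $\psi_j-\psi_1\le2\delta/\gamma$.

Next, $\sigma p\ge p/z$ coordinatewise. By (15), $G_j(p)=G_1(\sigma p)\ge G_1(p)/z$, so $G_1-G_j\le N\varepsilon\delta(p_1-p_j)$. Consequently

$$h_1-h_j=\delta(p_1-p_j)\psi_1-\delta p_j(\psi_j-\psi_1)-(G_1-G_j)\ge\frac{\delta(p_1-p_j)}{4N}.$$

*Case 2: $z<\min\{36N^2,(\lambda+\mu)/(2\mu)\}$.* By (3), $z$ does not increase along the trajectory. So it suffices to prove (22) at every point belonging to this case.

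Put $M=36N^3$. Let $q$ lie on the segment from $\sigma p$ to $p$, and put $P=K_1q$ and $w=\lambda e_1-\mu e_j$. Since $q_1,q_j\ge p_j\ge1/M$, we have

$$|w_i|\le MP_i,\qquad m(P)\le\mu\le|P|,\qquad \max_{i\ne1}\frac{P_i}{P_1}\le\frac{\lambda+\mu}{2\lambda}.$$

After a permutation of coordinates $2,\dots,N$, conditions (D2)–(D4) all apply at $P$.

The function $Y$ is continuous and piecewise smooth on the segment. Its derivative in the direction $e_1-e_j$ is

$$Y'=(\gamma+\mu)\nabla D\cdot w-\delta\mu\,\partial_jD+\delta D''[P_je_j,w]-a\delta D''[e_1,w]-a\mu D''[\mathbf 1,w],$$

with all derivatives of $D$ taken at $P$. We bound the absolute values of the terms.

- By (15) and (16), the first two together contribute at most $M\varepsilon\delta(\gamma+\lambda)$.
- By (D2) and (14), the third is at most $12M\delta\mu$.
- By (D3), (14) and $a\le\gamma/N$, the fourth is at most $36M^2\delta\mu/N$.
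- In the fifth, replace $w$ by $\tilde w=w-\delta P/|P|$. Then $\sum\tilde w_i=0$ and $|\tilde w_i|\le2MP_i$. By (D4) and (16), the term is at most $6M\varepsilon\delta(\gamma+\lambda)+28M\delta\mu$.

Adding these bounds and using (2), we get

$$|Y'|\le\delta(\gamma+\lambda)\Big[7M\varepsilon+\frac{40M+36M^2/N}{(10N)^6}\Big]\le\frac{0.3\,\delta(\gamma+\lambda)}N .$$

Integration over the segment and Lemma 4.1 give (22). ∎

**Lemma 4.4:** *For every $x\in\mathbb R_+^N\setminus\{0\}$ and every control $u$,*

$$J(x,u)=F(x)+\int_0^\infty e^{-\nu t}\sum_iu_i\big(\max_lh_l-h_i\big)dt.\tag{23}$$

*The function $D^+=F-F(e_1)|\cdot|$ is concave and satisfies* (D1). *If $\mu>0$, then $D^+\in\mathcal D$.*

**Proof:** By (9), Lemma 4.3 and symmetry, the Bellman equation

$$\nu F=\eta|p|+\psi\cdot Bp-\max_lh_l$$

holds in the open orthant. Integrating $\frac d{dt}(e^{-\nu t}F(p(t)))$ gives (23). Since $a>0$, a trajectory that starts on the boundary enters the open orthant at once. So (23) also holds there with the continuous extension of $F$, and its integral vanishes for the myopic control.

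Equation (3) is linear and $D$ is concave, so each $J(\cdot,u)$ is concave. Hence $F=\min_uJ(\cdot,u)$ is concave. Lemma 4.1 gives (D1) for $D^+$.

Let $\mu>0$. Lemma 4.2 gives (D2) and (D3), so (15) holds for $D^+$. Take $v$ as in (D4), and differentiate (9) with $k=1$:

$$a|p|F''[\mathbf 1,v]=(\gamma+\mu)\nabla D^+\cdot v-\nabla D(K_1p)\cdot K_1v+\delta v_1\psi_1+\delta F''[p_1e_1,v].$$

By (15), the first two terms are bounded in absolute value by $(\gamma+\mu)\rho(p)$ and $\rho(K_1p)$. The third is bounded by $2\delta m(p)$, because $|v_1|\le m(p)$. By (D2) and (14), the fourth is bounded by $12\delta m(p)$. This proves (D4). ∎

### 4.2. Proof of Theorem 3.1

We show by induction that $V_n^\pi\le V_n$ for all $\pi$ and, if $\mu>0$, that $(\eta/g_n)D_n\in\mathcal D$. Both statements are trivial for $n=0$.

For the induction step take $D=(\eta/g_n)D_n$ if $\mu>0$. If $\mu=0$, then $D_n\circ K_i=0$, and we take $D=0$. In either case $J_n=(g_n/\eta)J$. Lemma 4.4 and Proposition 2.1 give $V^\pi_{n+1}\le V_{n+1}$ and $D_{n+1}=(g_n/\eta)D^+$. Since $g_n\le g_{n+1}$, for $\mu>0$ we get

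$$(\eta/g_{n+1})D_{n+1}=(g_n/g_{n+1})D^+\in\mathcal D .$$

This completes the induction. Letting $n\to\infty$ proves that $\varphi$ is optimal.

For uniqueness, extend the $\ell_i$ by symmetry and put $\ell_i=0$ for leaders. Since $g_n\ge\beta$, formula (23) and Lemma 4.3 give in the limit

$$V(x)-V^\pi(x)\ge\frac\beta\eta\int_0^\infty e^{-\nu t}\sum_iu_i\ell_i(p(t))\,dt,$$

where $u$ is the first control of $\pi$. If $\pi$ is optimal, then $u$ uses only leaders, so it is myopic by Section 2. The continuation of an optimal policy after each observation is almost surely optimal, so the same holds for its later controls. This proves (a). Part (b) follows from (a) and Section 3.

Under the hypothesis of (c), condition (2) holds for every $\beta>0$. We have $g_n\le\beta+\lambda\le N\eta$, and $0\le D^+\le2\delta/\gamma$ on the simplex. Hence $\max V-\min V\le2N\delta/\gamma\le2\delta/a$. Compare $\varphi$ with the policy that follows $\pi$ up to time $T$ and $\varphi$ afterwards:

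$$E^\pi_x\int_0^Te^{-\beta t}dZ_t+e^{-\beta T}\min V\le V(x)\le E^\varphi_x\int_0^Te^{-\beta t}dZ_t+e^{-\beta T}\max V .$$

Letting $\beta\downarrow0$ gives (c). ∎

### 4.3. Proof of Theorem 3.2

(a) Fix $T$ and order the prior decreasingly. Let $u^*$ be the myopic control and $p$ its trajectory. In this proof put

$$\psi_i(t)=E\Big[\exp\Big(-\lambda\int_t^Tu^*_{\theta_s}(s)\,ds\Big)\,\Big|\,\theta_t=i\Big].$$

Then $-\dot\psi_i=A\bar\psi-(A+\lambda u_i^*)\psi_i$ and $\psi_i(T)=1$. For any control $u$, convexity of the exponential gives

$$P^u(T_1>T)\ge P^{u^*}(T_1>T)+\lambda\int_0^T\sum_i(u_i^*-u_i)p_i\psi_i\,dt.\tag{24}$$

All leaders have the same value of $p_i\psi_i$. For another arm $j$, put $\tau=\min(T,t_{j-1})$. Then $\psi_j(\tau)=\psi_1(\tau)$, and the equation for $\psi$ gives $\psi_j\ge\psi_1$ on $[0,\tau]$. On this interval

$$\frac d{dt}(p_1\psi_1-p_j\psi_j)=a|p|(\psi_1-\psi_j)-A\bar\psi(p_1-p_j)\le0 .$$

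The difference $p_1\psi_1-p_j\psi_j$ is nonnegative at $\tau$, and hence before $\tau$. So the integral in (24) is nonnegative, and $\varphi$ makes $T_1$ stochastically smallest.

After each observation the posterior is a vertex. By symmetry, the gaps between observations under $\varphi$ are therefore independent. Under $\pi$, the conditional law of each gap given the past is stochastically at least as large as the corresponding law under $\varphi$. Successive quantile coupling gives $T_m^\varphi\le T_m^\pi$ for all $m$.

(b) Suppose that $(xQ)_i=(xQ)_j$ whenever $i$ and $j$ are the only two leaders of $x$. By linearity, $q_{ki}=q_{kj}$ for $k\ne i,j$, and $q_{ii}+q_{ji}=q_{ij}+q_{jj}$. The first relation makes the off-diagonal entries constant in each row. The second makes these constants equal, contrary to the hypothesis.

After relabelling, there is thus a prior $x$ whose only leaders are $1$ and $2$, and for which $d=(xQ)_1-(xQ)_2>0$. Put

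$$y=x_1=x_2,\qquad \kappa=d/(\lambda y),\qquad \alpha=\min(\kappa,1).$$

Equation (3) now holds with $Q^{\mathsf T}$ in place of $B$. The optimal reward from $e_i$ lies between $\lambda/(\beta+|q_{ii}|)$ and $\lambda/\beta$. So, uniformly in $u$, the supremum of the rewards of policies that start with $u$ is

$$\Big(1+\frac\lambda\beta\Big)\Big(1-\beta\int_0^\infty e^{-\beta t}|p(t)|\,dt\Big)+O(\beta^{-3}).\tag{25}$$

Consider controls that use only arms $1$ and $2$ during a fixed short initial interval. These include all controls that use only leaders. Put $U_i(t)=\int_0^tu_i$ and $w=U_1-U_2$. For $i=1,2$,

$$p_i=y+(xQ)_it-\lambda yU_i+O(t^2).$$

Integrating $d|p|/dt=-\lambda\sum u_ip_i$ gives

$$|p(t)|=f(t)-\frac{\lambda d}2\Big(tw-\int_0^tw\Big)+\frac{\lambda^2y}4w^2+O(t^3),$$

where $f$ does not depend on $u$. Hence

$$\int_0^\infty e^{-\beta t}|p|\,dt=C(\beta)+\frac{\lambda^2y}4\int_0^\infty e^{-\beta t}\big[w^2-2\kappa(t-1/\beta)w\big]dt+O(\beta^{-4}),\tag{26}$$

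with $C(\beta)$ independent of $u$.

We have $p_1-p_2=\lambda y(\kappa t-w)+O(t^2)$. So there is a constant $C_1$ such that, for small $t$, a control that uses only leaders has $\dot w=1$ where $w<\kappa t-C_1t^2$, and $\dot w=-1$ where $w>\kappa t+C_1t^2$. As $|\dot w|\le1$, it follows that $w=\alpha t+O(t^2)$.

Now take the control on arms $1$ and $2$ for which $w=\max(-t,\alpha t-s/\beta)$, where $s>0$. Relative to $w=\alpha t$, it changes the integral on the right of (26) by $\beta^{-3}(-2\alpha s+O(s^2))$. Fix $s$ so small that this is negative. By (25), this control improves on every policy that uses only leaders by at least $c_1\beta^{-2}-O(\beta^{-3})$, with $c_1>0$. This is positive for large $\beta$. ∎
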